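# Universal Weights Under Confounding and Selection Biases in Discrete Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal effects can be recovered from a selection-biased sample and external data such as a census. Each effect needs its own correction, however, and weights that are right for one can be wrong for another. We show that one weight per record suffices in every semi-Markovian diagram, provided that the variables are finite-valued and the biased distribution is strictly positive. From the diagram and the data we build a solvable linear system whose size is polynomial in that of the joint probability table. Under the weights given by any positive solution, ordinary adjustment is correct for every admissible adjustment pair, and every do-calculus recovery formula remains correct with the selection event erased. The population distribution need not be identifiable. Estimated weights make each of these analyses asymptotically at least as precise as the plug-in estimator of the best formula. We also prove two limits. Weights that depend only on census variables may be needed in exponential number, and serving arbitrary backdoor sets as well is NP-hard.

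## Introduction

Large cohorts are collected once and analyzed many times. Their members are seldom a random sample of the population, and their exposures are seldom randomized, so each analysis faces both *selection* and *confounding* bias. In practice the work is divided. A curator compares the cohort with external data and publishes one column of weights, as has been done for the UK Biobank (Schoeler et al. 2023; van Alten et al. 2024). Analysts then control for confounding in the weighted sample.

The graphical theory treats one effect at a time. Correa, Tian, and Bareinboim (2018) characterized the *adjustment pairs*, which specify the covariates to adjust for and those to weight on. They also observed that weighting on an additional census variable can invalidate an adjustment.

This observation puts the division of work in doubt. Consider the diagram

$$S\leftarrow A\to C\leftrightarrow Y,\qquad C\to Y',\qquad Y\leftarrow X\to Y', \tag{1}$$

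where $S$ indicates entry into the sample and the census records only $C$. The effect of $X$ on $Y'$ calls for weighting on $C$. The effect of $X$ on $Y$ is unbiased in the raw sample, and weighting on the collider $C$ biases it.

The true inverse probability of selection would serve both analyses, but in general it is not identifiable. One could search for some other weight that gives all the right answers, but these requirements are nonlinear equations. Our main finding is that their solution set always contains an affine family that includes the true weight and can be written down from the available data.

For finite-valued variables and a strictly positive biased distribution, our contributions are as follows.

1. **(Universal Weights)** In every diagram, one linear program yields a weight that serves all admissible pairs and all do-calculus recovery formulas. Hidden causes of selection are allowed. The program has size polynomial in the joint table.
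2. **(Algorithmic Boundary)** If all causes of $S$ other than its own noise are measured, the rest of the diagram is not needed. If analysts may use backdoor sets that disregard $S$, finding a weight is NP-hard for a fixed diagram with five measured variables.
3. **(Statistical Procedure)** One column of estimated weights gives every analysis at most the asymptotic variance of the best plug-in formula for its target. For pairs of bounded size, under bounded weights and cell probabilities bounded below, the required sample size is logarithmic in the number of variables.

The proofs are in the Appendix.

## Definitions and Related Work

We consider structural causal models with an acyclic diagram $G$ over $\mathbf V\cup\{S\}$. Bidirected edges stand for hidden common causes and may touch $S$, which has no children. Each of the $n$ variables in $\mathbf V$ takes finitely many values, at least two, and $\mathcal V$ is the set of joint values. A model is *positive* if $P(\mathbf v,S{=}1)>0$ for all $\mathbf v$. **All models are assumed positive** unless stated otherwise.

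The data are the biased distribution $p(\mathbf v)=P(\mathbf v\mid S{=}1)$ and the external distribution $r(\mathbf t)=P(\mathbf t)$ of some $\mathbf T\subseteq\mathbf V$. We also write $P$ for the population distribution of $\mathbf V$, and $q_{\mathbf T}$ for the $\mathbf T$-margin of a distribution $q$.

The symbol $\perp$ denotes d-separation. We use its formulation by walks: a walk is open given $\mathbf C$ if its colliders, and none of its other interior vertices, belong to $\mathbf C$.

### Recovery by Adjustment

Fix disjoint sets $\mathbf X,\mathbf Y$, where $\mathbf X$ may be empty. A *causal node* is a vertex other than the first on a directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start. The *proper backdoor graph* $H$ is $G$ without the edges from $\mathbf X$ to causal nodes.

**Definition 1** (Admissible Pair; Correa, Tian, and Bareinboim 2018, Def. 9). Let $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ and $\mathbf Z^T\subseteq\mathbf Z\cap\mathbf T$. The pair $(\mathbf Z,\mathbf Z^T)$ is *admissible* if

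- (a) $\mathbf Z$ contains no causal node and no descendant of one;
- (b) $\mathbf Y\perp\mathbf X\mid\mathbf Z,S$ in $H$;
- (c) $\mathbf Y\perp S\mid\mathbf Z^T$ in $H$.

Write $\mathbf Z'=\mathbf Z\setminus\mathbf Z^T$. For an admissible pair, those authors showed that $P(\mathbf y\mid do(\mathbf x))$ equals

$$\Phi(p,r)=\sum_{\mathbf z}p(\mathbf y\mid\mathbf x,\mathbf z)\,p(\mathbf z'\mid\mathbf z^T)\,r(\mathbf z^T). \tag{2}$$

### Recovery by Do-Calculus

Effects without an admissible pair may still be recoverable (Bareinboim, Tian, and Pearl 2014; Correa, Tian, and Bareinboim 2019). We use the rule system searched by Tikka, Hyttinen, and Karvanen (2021).

A *term* is an array $P(\mathbf a\mid do(\mathbf b),\mathbf c)$ with $\mathbf A,\mathbf B\subseteq\mathbf V$, where $\mathbf c$ may include $S{=}1$. The part after the bar is its *context*.

We state the do-calculus with regime indicators (Pearl 1995; Dawid 2002). Remove the edges into $\mathbf B$, and give each member of a set $\mathbf D$ a new parent indicating whether, and how, it is intervened on. Call these parents $I_{\mathbf D}$. In this graph, the rules permit

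1. inserting or deleting the observation $\mathbf d$, if $\mathbf A\perp\mathbf D\mid\mathbf B,\mathbf C$;
2. exchanging $\mathbf d$ with $do(\mathbf d)$, if $\mathbf A\perp I_{\mathbf D}\mid\mathbf B,\mathbf C,\mathbf D$;
3. inserting or deleting $do(\mathbf d)$, if $\mathbf A\perp I_{\mathbf D}\mid\mathbf B,\mathbf C$.

The vertex $S$ may belong to $\mathbf C$, or to $\mathbf D$ in rule 1. A deleted variable is fixed at any chosen value.

**Definition 2** (Recovery Formula). A *derivation* starts from the terms $P(\mathbf v\mid S{=}1)$ and $P(\mathbf t)$ and applies finitely many steps of four kinds, where $\kappa$ is a context:

- (R) a rule of the do-calculus;
- (M) marginalization, from $P(\mathbf a,\mathbf d\mid\kappa)$ to $P(\mathbf a\mid\kappa)$;
- (C) conditioning, from $P(\mathbf a,\mathbf d\mid\kappa)$ to $P(\mathbf a\mid\mathbf d,\kappa)$;
- (P) multiplication, from $P(\mathbf a\mid\mathbf d,\kappa)$ and $P(\mathbf d\mid\kappa)$ to $P(\mathbf a,\mathbf d\mid\kappa)$.

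Performing the same operations on any two positive input distributions defines a function $\Phi$. A *recovery formula* is either the function of a derivation whose last term is free of $S$, or the function (2) of an admissible pair.

### Weighting

Calibration of weights to external totals is classical (Deville and Särndal 1992), and calibration to several working models gives multiply robust estimators of a mean (Han and Wang 2013). The closest idea to ours is generalized calibration, in which the weights depend on one set of variables and match totals on another (Deville 2000; Kott and Chang 2010). Li, Miao, and Tchetgen Tchetgen (2023) showed that a mean can be identified from equations of this kind when the joint distribution is not. Our Theorem 2 applies generalized calibration directly. Theorem 1 also covers hidden causes of selection, where that argument does not apply.

Lee, Ghassami, and Shpitser (2024) showed, in a related selection model, that first identifying the population distribution and then removing confounding is an incomplete strategy. Our first stage does not try to identify that distribution.

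Without selection, the variance of adjustment can be optimized graphically when all variables are measured (Rotnitzky and Smucler 2020). With hidden variables a uniformly best set need not exist, and Kim et al. (2026) characterize when it does. Wei (2026) studies efficient inference in finite-state nested Markov models. Our variance reduction uses the standard correction for overidentifying restrictions (Hansen 1982; Qin and Lawless 1994). The new point is that one weight column can deliver it to all recovery formulas.

## Universal Weights

**Definition 3** (Universal Weight). A positive distribution $q$ on $\mathcal V$ is *universal* if $q_{\mathbf T}=r$ and

$$\Phi(q,q_{\mathbf T})=\Phi(p,r)$$

for every recovery formula $\Phi$. The corresponding *universal weight* is $w=q/p$.

The right side is the true value of the quantity that $\Phi$ recovers. The left side is obtained by erasing $S{=}1$ from the formula and evaluating it on the weighted sample alone. For an admissible pair this gives ordinary adjustment:

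$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}q(\mathbf y\mid\mathbf x,\mathbf z)\,q(\mathbf z). \tag{3}$$

The analyst still uses the diagram to choose a formula, but needs neither the census nor weights of her own.

**Theorem 1** (Universal Weights from Linear Equations). *For every diagram $G$, set $\mathbf T$ and positive finite-valued model, a system of linear equations in $q\in\mathbb R^{\mathcal V}$ can be built from $(G,p,r)$, with a number of arithmetic operations polynomial in $|\mathcal V|$, such that*

*(i) the population distribution $P$ is a solution, and*

*(ii) every positive solution is universal.*

The construction rests on the following form of weak transitivity (Pearl 1988).

**Lemma 1.** *If $S$ has no children and $\mathbf A\perp\mathbf J\mid\mathbf C,S$, then*

$$\mathbf A\perp\mathbf J\cup\{S\}\mid\mathbf C\qquad\text{or}\qquad\mathbf A\cup\{S\}\perp\mathbf J\mid\mathbf C.$$

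Thus selection can disturb at most one side of a separation used within the sample. Holding the undisturbed side at its observed value makes the remaining requirement linear. We will show that this persists through derivations of any depth.

In general the weight must be allowed to depend on variables outside the census.

**Proposition 1.** *For every $k$ there is a positive model with $4k+1$ binary measured variables, and $2^k$ effects with admissible pairs, such that no weight depending only on $\mathbf T$ makes (3) correct for two of these effects, whatever sets $\mathbf Z$ are used.*

**Remark.** Positivity cannot be dropped. In $S\leftrightarrow C\leftrightarrow Y$ with $\mathbf T=\{C\}$, let $S$ and $Y$ be independent fair bits and let $C=SY$. Both $P(C{=}1)=1/4$ and $P(Y{=}1)=1/2$ are recoverable. Yet $C=Y$ throughout the sample, so no weighting reproduces both.

## Finding Universal Weights

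### Equations for Admissible Pairs

For an admissible pair, let

$$m(\mathbf y\mid\mathbf x,\mathbf z^T)=\sum_{\mathbf z'}p(\mathbf y\mid\mathbf x,\mathbf z)\,p(\mathbf z'\mid\mathbf z^T).$$

If $\mathbf Y\perp S\mid\mathbf Z$ in $H$, we impose, for all values of the arguments,

$$q(\mathbf x,\mathbf y,\mathbf z)=p(\mathbf y\mid\mathbf x,\mathbf z)\,q(\mathbf x,\mathbf z),\qquad \sum_{\mathbf z'}p(\mathbf y\mid\mathbf x,\mathbf z)\,q(\mathbf z)=m\,q(\mathbf z^T). \tag{4}$$

Otherwise we impose

$$q(\mathbf x,\mathbf z)=p(\mathbf x\mid\mathbf z)\,q(\mathbf z),\qquad \sum_{\mathbf z'}\frac{q(\mathbf x,\mathbf y,\mathbf z)}{p(\mathbf x\mid\mathbf z)}=m\,q(\mathbf z^T). \tag{5}$$

**Proposition 2.** *Both $p$ and $P$ satisfy the equations of an admissible pair. Every positive distribution $q$ satisfying them has $\Phi(q,r)=\Phi(p,r)$ for the formula (2).*

### Equations for Derivations

There are infinitely many derivations but only finitely many terms and steps. Starting from the two inputs, generate all derivable terms. For each term $\theta$, let $k_\theta$ be the array computed from $(p,r)$ by the first derivation found. By soundness, $k_\theta$ is the true value of $\theta$.

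**Definition 4** (Stable Term). A term is *stable* if it is free of $S$, or if deleting $S{=}1$ leaves its value unchanged in every positive model.

By soundness and completeness of d-separation (Meek 1995), $P(\mathbf a\mid do(\mathbf b),\mathbf c,S{=}1)$ is stable exactly when $\mathbf A\perp S\mid\mathbf B,\mathbf C$ after the edges into $\mathbf B$ are removed.

We attach to each derivable term $\theta$ an array $\ell_\theta(q)$ of linear forms in $q$, and to each step an array $\lambda(q)$ of such forms. Introducing the biased input counts as a step.

| Step | $\lambda(q)$ |
|---|---|
| Input $P(\mathbf v\mid S{=}1)$ | $q$ |
| (R) from $\theta$ | $\ell_\theta(q)$, reindexed as the rule prescribes |
| (M) from $\theta$ | $\sum_{\mathbf d}\ell_\theta(q)$ |
| (C) from $\theta$ | $\ell_\theta(q)\big/\sum_{\mathbf a}k_\theta$ |
| (P) from $\theta_1,\theta_2$, with $\theta_1$ stable | $k_{\theta_1}\,\ell_{\theta_2}(q)$ |
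| (P) from $\theta_1,\theta_2$, with $\theta_1$ unstable | $\ell_{\theta_1}(q)\,k_{\theta_2}$ |

Here $\theta_1=P(\mathbf a\mid\mathbf d,\kappa)$ and $\theta_2=P(\mathbf d\mid\kappa)$. For stable $\theta$, put $\ell_\theta(q)=k_\theta\sum_{\mathbf v}q(\mathbf v)$. For unstable $\theta$, let $\ell_\theta$ be the $\lambda$ of the step that first produced it.

A subscript $+$ denotes summation over the variables to the left of the bar. We say that $\lambda$ *matches* $\theta$ at $q$ if

$$\lambda(q)=\begin{cases}k_\theta\,\lambda(q)_+&\text{when }\theta\text{ is stable},\\ \ell_\theta(q)&\text{when }\theta\text{ is unstable}.\end{cases} \tag{6}$$

These equations are linear in $q$. For every step with derivable premises, we require that $\lambda$ match its conclusion. For steps in the last row of the table, we also require that $\sum_{\mathbf a}\lambda$ match $\theta_2$.

**Proposition 3.** *Both $p$ and $P$ satisfy all matching equations. If a positive distribution $q$ satisfies them, then every derivation of a term $\theta$, evaluated at $(q,r)$, returns $\ell_\theta(q)/\ell_\theta(q)_+$. For stable $\theta$ this is $k_\theta$.*

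**Algorithm 1** UniversalWeight$(G,\mathbf T,p,r)$

1. Start with the equations $q_{\mathbf T}=r$.
2. For all $\mathbf X,\mathbf Y$ and all their admissible pairs, add (4) or (5).
3. Generate the derivable terms, recording $k_\theta$ and $\ell_\theta$.
4. Add the matching equations of every step.
5. Maximize $\min_{\mathbf v}q(\mathbf v)$ subject to the equations, and return $q/p$.

If only adjustment is to be served, lines 3 and 4 can be omitted. For rational data the coefficients then have polynomial bit length, so the whole computation takes time polynomial in the size of the input tables.

### Measured Causes of Selection

**Theorem 2.** *Suppose that the model is positive and no bidirected edge touches $S$. Then there is a positive function $w$ of the parents of $S$ such that $q=wp$ satisfies $q_{\mathbf T}=r$, and every such $w$ is universal. Moreover, $\Phi(q,q_{\mathbf T})=\Phi(p,r)$ for any function $\Phi$, derivable or not, that recovers a population quantity in all positive models of $G$.*

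Here a population quantity is one that does not depend on the mechanism of $S$. In diagram (1), for example, the curator should match the census distribution of $C$ using weights that depend on $A$. There may be many such weights, and all of them serve both analyses.

### Arbitrary Backdoor Sets

One might also want to serve analysts who choose a backdoor set without regard to $S$. The distribution $q=P$ does so, but finding any such distribution is hard.

**Theorem 3.** *There is a fixed diagram with five measured variables, and a fixed $\mathbf T$, for which the following task has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. The input is the pair of rational tables $(p,r)$ of a positive model, with domain sizes part of the input. The output is a positive $q$ with $q_{\mathbf T}=r$ such that (3) holds for every effect that has an admissible pair and every backdoor set $\mathbf Z$ for that effect.*

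## Weighted Estimation

Suppose that we observe $N$ independent records from $p$. The distribution $r$ is either known or estimated from an independent sample of size $\lceil cN\rceil$, with $c>0$ fixed. Let $\hat p,\hat r$ be the resulting estimates. For an admissible pair, $\Phi(\hat p,\hat r)$ is the inverse probability weighted estimator of Correa, Tian, and Bareinboim (2018) with saturated weight models.

At the estimated data, the equations are usually inconsistent and their rank may change. The Appendix gives a procedure that handles both problems.

**Theorem 4** (No Loss of Precision). *There is a procedure that reweights the sample to a distribution $\tilde q$ with the following property in every positive finite-valued model. For each probability $\tau$ that has a recovery formula, there is $\sigma_\tau^2\ge0$ such that*

$$\sqrt N\,\big(\Phi(\tilde q,\tilde q_{\mathbf T})-\tau\big)\Rightarrow\mathcal N(0,\sigma_\tau^2)$$

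*for every recovery formula $\Phi$ of $\tau$. The variance $\sigma_\tau^2$ is at most the asymptotic variance of $\Phi'(\hat p,\hat r)$ for every recovery formula $\Phi'$ of $\tau$, and of every fixed affine combination of finitely many such estimators.*

An analyst who adjusts for the set of any admissible pair therefore obtains at least the first-order precision of the best pair. This holds even when the best pair depends on the unknown distribution.

The joint table is exponential in $n$. It can be avoided when each analysis involves few variables.

**Theorem 5** (Many Variables). *Suppose that each variable has at most $d$ values, that $P/p\le K$, and that every assignment to at most $h$ variables has probability at least a known $\eta>0$ under both $p$ and $P$. Let $r$ be known or estimated from at least $N$ records. For fixed $h$ and $d$, a linear program of size polynomial in $n$ and $N$ yields nonnegative sample weights with the following property. With probability at least $1-\alpha$, the weighted adjustment (3) has error at most*

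$$C(h,d,K,\eta)\sqrt{\log(2n/\alpha)/N}$$

*simultaneously for all effects and admissible pairs with $|\mathbf X\cup\mathbf Y\cup\mathbf Z|\le h$.*

## Conclusions

In positive discrete models, a curator can correct for selection once for all admissible pairs and all do-calculus recovery formulas (Theorem 1). Sharing the correction costs no first-order precision relative to the plug-in estimators (Theorem 4). The weights must in general depend on more than the census variables (Proposition 1). Analysts must still account for $S$ when they choose a formula, since dropping that requirement makes the curator's task NP-hard (Theorem 3).

We have not treated continuous variables. When selection has hidden causes, our results also do not cover recovery methods other than those of Definition 2.

## Appendix

### Universal Weights

**Proof of Lemma 1.** A walk that is open given $\mathbf C$ cannot have $S$ in its interior, because $S$ would be a collider outside $\mathbf C$. An open walk from $\mathbf A$ to $\mathbf J$ would therefore remain open given $\mathbf C,S$. Hence $\mathbf A\perp\mathbf J\mid\mathbf C$.

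If both $\mathbf A$ and $\mathbf J$ had open walks to $S$ given $\mathbf C$, joining them at $S$ would give an open walk given $\mathbf C,S$. So one of the two sets is separated from $S$ by $\mathbf C$. Combining this with $\mathbf A\perp\mathbf J\mid\mathbf C$ proves the lemma. ∎

**Proof of Proposition 1.** Take $k$ copies of diagram (1) sharing $X$ and $S$, and let $\mathbf T=\{C_1,\dots,C_k\}$. For $I\subseteq\{1,\dots,k\}$, consider the effect of $X$ on

$$\{Y_i':i\in I\}\cup\{Y_i:i\notin I\}.$$

The pair with $\mathbf Z=\mathbf Z^T=\{C_i:i\in I\}$ is admissible for it.

Let $X$, the $A_i$, and the hidden causes $U_i$ of $C_i$ and $Y_i$ be independent fair bits. Given their parents, let $C_i,Y_i,Y_i'$ and $S$ equal 1 with respective probabilities

$$\frac{1+A_i+U_i}{4},\qquad\frac{1+2U_i}{4},\qquad\frac{1+2C_i}{4},\qquad\prod_i\frac{1+2A_i}{4}.$$

The copies remain independent under $p$. We have $P(C_i{=}1)=1/2$ and $p(C_i{=}1)=9/16$. Both $p(y_i\mid c_i)$ and $p(y_i'\mid c_i)$ vary with $c_i$.

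A weight depending only on $\mathbf T$ preserves these two conditionals. It also leaves $X$ independent of everything else, so (3) returns $q(\mathbf y)$ for every $\mathbf Z$. The margin of $Y_i'$ is then correct only if $q(C_i{=}1)=1/2$, and that of $Y_i$ only if $q(C_i{=}1)=9/16$. Any two distinct sets $I$ impose conflicting requirements. ∎

### Proof for Theorem 1

**Proof of Proposition 2.** We use the counterfactual reading of adjustment (Shpitser, VanderWeele, and Robins 2010).

First, no vertex of $\mathbf X\cup\{S\}$ descends from a causal node. Otherwise, take a shortest directed path from a causal node to $\mathbf X\cup\{S\}$. Join it to a directed path from that node to $\mathbf Y$ that avoids $\mathbf X$. The resulting walk lies in $H$, has no collider, and avoids $\mathbf Z$ by (a). It contradicts (b) or (c).

Now modify the model so that each causal node uses the constants $\mathbf x$ in place of its parents in $\mathbf X$. The modified model has diagram $H$. Its outcome is the potential outcome $\mathbf Y_{\mathbf x}$, and $\mathbf X,\mathbf Z,S$ keep their original values. Separations in $H$ therefore give independences among $\mathbf Y_{\mathbf x},\mathbf X,\mathbf Z,S$.

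By (b) and Lemma 1, $\mathbf Y_{\mathbf x}$ is independent of $\mathbf X$ both given $(\mathbf Z,S)$ and given $\mathbf Z$. Together with (c), and the fact that $\mathbf Y=\mathbf Y_{\mathbf x}$ when $\mathbf X=\mathbf x$, this yields

$$m=P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf z^T,S{=}1)=P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf z^T)=\sum_{\mathbf z'}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z'\mid\mathbf z^T). \tag{7}$$

If $\mathbf Y\perp S\mid\mathbf Z$ in $H$, then $\mathbf Y\perp\mathbf X\cup\{S\}\mid\mathbf Z$. Hence $p(\mathbf y\mid\mathbf x,\mathbf z)=P(\mathbf y\mid\mathbf x,\mathbf z)$, and (7) shows that $P$ satisfies (4). Otherwise Lemma 1 gives $\mathbf X\perp S\mid\mathbf Z$. Hence $p(\mathbf x\mid\mathbf z)=P(\mathbf x\mid\mathbf z)$, and (7) shows that $P$ satisfies (5). That $p$ satisfies either system follows from the definition of $m$.

For positive $q$, substituting the first equation of either system into the second gives

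$$\sum_{\mathbf z'}q(\mathbf y\mid\mathbf x,\mathbf z)\,q(\mathbf z'\mid\mathbf z^T)=m.$$

Averaging against $r(\mathbf z^T)$ gives $\Phi(q,r)=\Phi(p,r)$. ∎

**Lemma 2.** *A step whose premises are stable has a stable conclusion. If an (R) step has an unstable premise $P(\mathbf a\mid\kappa,S{=}1)$, its conclusion has the form $P(\mathbf a\mid\kappa',S{=}1)$, and*

$$P(\mathbf a,s\mid\kappa)=P(\mathbf a,s\mid\kappa')\qquad(s=0,1). \tag{8}$$

*Proof.* Steps (M), (C) and (P) are valid both with and without the condition $S{=}1$, so they preserve stability.

Consider an (R) step. If neither term contains $S$, both are stable. If exactly one does, the step is rule 1 with $S\in\mathbf D$, and weak union shows that both are stable.

If both contain $S$, the condition of the rule has the form $\mathbf A\perp\mathbf J\mid\mathbf C',S$, where $\mathbf J$ is $\mathbf D$ or $I_{\mathbf D}$. Apply Lemma 1. In its first case, $\mathbf A$ is independent of $S$ in both contexts, so both terms are stable. In its second case, the same rule applies with $\mathbf A\cup\{S\}$ to the left of the bar. This gives (8) in every positive model, and then one term is stable exactly when the other is. ∎

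**Proof of Proposition 3.** For every value $\mathbf c$ of $\mathbf V\setminus\mathbf B$, we have $P(\mathbf c,S{=}1\mid do(\mathbf b))\ge P(\mathbf b,\mathbf c,S{=}1)>0$. So all terms are defined and positive. Every entry of every $\ell_\theta$ and $\lambda$ is a nonzero linear form with nonnegative coefficients, and is therefore positive at a positive $q$.

*The distribution $p$ is a solution.* Induction in the order of generation gives $\ell_\theta(p)=k_\theta$. By soundness of the steps, $\lambda(p)=k_{\theta'}$ for any step with conclusion $\theta'$. For a product step we also have $\sum_{\mathbf a}\lambda(p)=k_{\theta_2}$. Thus (6) holds.

*The distribution $P$ is a solution.* If all premises of a step are stable, so is its conclusion $\theta'$, by Lemma 2. Then $\lambda(q)=k_{\theta'}\sum_{\mathbf v}q(\mathbf v)$, and (6) holds for every $q$.

For a context $\kappa$ free of $S$, put

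$$\omega(\kappa)=\frac{P(S{=}1)}{P(S{=}1\mid\kappa)}.$$

Bayes' rule gives

$$\omega(\mathbf d,\kappa)\,P(\mathbf d\mid\kappa,S{=}1)=\omega(\kappa)\,P(\mathbf d\mid\kappa). \tag{9}$$

Consider the input step, or any step with an unstable premise. We claim that if its conclusion is $P(\mathbf a\mid\kappa,S{=}1)$, then

$$\lambda(P)=\omega(\kappa)\,P(\mathbf a\mid\kappa). \tag{10}$$

By Lemma 2, every unstable term is first produced by such a step. By induction in the order of generation, we may therefore assume the corresponding identity for $\ell_\theta(P)$ whenever $\theta$ is an unstable premise. We check each kind of step.

- *Input.* The context $\kappa$ is empty, so $\omega=1$ and $\lambda(P)=P$.
- *(R).* By (8), both $\omega$ and the distribution of $\mathbf A$ agree in the two contexts.
- *(M).* Sum the identity for the premise over $\mathbf d$.
- *(C).* By (9),
$$\lambda(P)=\frac{\omega(\kappa)P(\mathbf a,\mathbf d\mid\kappa)}{P(\mathbf d\mid\kappa,S{=}1)}=\omega(\mathbf d,\kappa)P(\mathbf a\mid\mathbf d,\kappa).$$
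- *(P) with $\theta_1$ stable.* Here $\theta_2$ is unstable, so
$$\lambda(P)=P(\mathbf a\mid\mathbf d,\kappa)\,\omega(\kappa)P(\mathbf d\mid\kappa)=\omega(\kappa)P(\mathbf a,\mathbf d\mid\kappa).$$
- *(P) with $\theta_1$ unstable.* By (9),
$$\lambda(P)=\omega(\mathbf d,\kappa)P(\mathbf a\mid\mathbf d,\kappa)P(\mathbf d\mid\kappa,S{=}1)=\omega(\kappa)P(\mathbf a,\mathbf d\mid\kappa).$$

This proves (10). Its right side depends only on the conclusion $\theta'$, so $\lambda(P)=\ell_{\theta'}(P)$ when $\theta'$ is unstable. When $\theta'$ is stable, $k_{\theta'}=P(\mathbf a\mid\kappa)$ and $\lambda(P)_+=\omega(\kappa)$, so (6) again holds. In the last case of the list, $\sum_{\mathbf a}\lambda(P)=\omega(\kappa)P(\mathbf d\mid\kappa)$, which matches $\theta_2$ for the same reasons.

*Every positive solution has the stated property.* Put $e_\theta=\ell_\theta(q)/\ell_\theta(q)_+$. If $\lambda$ matches $\theta$ at $q$, then $\lambda(q)/\lambda(q)_+=e_\theta$. We use induction on the length of an arbitrary derivation.

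The biased input returns $q$, which equals its $e_\theta$ by the matching equation of the input step. The external input is stable and returns $r=k_\theta=e_\theta$.

Consider (R), (M), (C), or (P) with $\theta_1$ stable. By the table, applying the step to the arrays $e$ of its premises gives $\lambda(q)/\lambda(q)_+$. For (P) with $\theta_1$ unstable, we have

$$e_{\theta_1}=\frac{\lambda(q)}{\sum_{\mathbf a}\lambda(q)},\qquad e_{\theta_2}=\frac{\sum_{\mathbf a}\lambda(q)}{\sum_{\mathbf a,\mathbf d}\lambda(q)}.$$

The first identity follows from the table and the second from the extra matching equation. Their product is again $\lambda(q)/\lambda(q)_+$. In every case, the matching equation for the conclusion $\theta'$ identifies the result with $e_{\theta'}$. ∎

**Proof of Theorem 1.** Use the equations in lines 1–4 of Algorithm 1. By Propositions 2 and 3, $P$ satisfies them. A positive solution is a distribution with $q_{\mathbf T}=r$, and the same propositions give $\Phi(q,q_{\mathbf T})=\Phi(q,r)=\Phi(p,r)$.

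There are $2^{O(n)}$ pairs and terms. Counting the choices of values for deleted variables, there are $2^{O(n)}|\mathcal V|$ steps. Each contributes $O(|\mathcal V|)$ equations in $|\mathcal V|$ unknowns. Since $|\mathcal V|\ge2^n$, the system can be built with polynomially many operations. ∎

### Finding Universal Weights

**Proof of Theorem 2.** Let $s=P(S{=}1\mid pa(S))$. Since no bidirected edge touches $S$, we have $p=Ps/P(S{=}1)$. The weight $P(S{=}1)/s$ gives $q=P$, which proves existence.

Let $w$ be any weight as in the statement. Replace the selection probability $s$ by $sw/\max w$ and keep all other mechanisms. This is another positive model of $G$ with the same population quantities, and its data are $(q,r)$. Hence $\Phi(q,r)=\Phi(p,r)$, and $r=q_{\mathbf T}$. ∎

**Proof of Theorem 3.** Take the diagram

$$Z\to X\to Y,\qquad X\to D,\qquad X\leftarrow W\to S,\qquad S\leftrightarrow Z\leftrightarrow Y,$$

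with $\mathbf T=\{Z,D,Y\}$. The effect of $X$ on $Y$ has the admissible pair $(\{Z,W\},\emptyset)$ and the backdoor set $\{Z\}$. The effect of $X$ on $D$ has the admissible pair $(\emptyset,\emptyset)$ and the backdoor set $\emptyset$.

We reduce from the problem of dividing positive integers $a_1,\dots,a_J$, of total $L$, into $m$ groups with equal sums. Here $m\le J$ and $m$ divides $L$. This problem contains 3-Partition and is NP-complete (Garey and Johnson 1979). Put $\alpha_j=a_j/L$ and $\varepsilon=1/(20L^2J)$.

*The model.* Suppose that a solution $b:\{1,\dots,J\}\to\{1,\dots,m\}$ exists. Define the following mechanisms.

- The hidden cause $U$ of $Z$ and $Y$ is uniform on $\{1,\dots,m\}$. The hidden cause $E$ of $Z$ and $S$ is a bit with mean $\varepsilon$.
- If $E=0$, then $Z=j$ with probability $m\alpha_j1\{b(j)=U\}$. If $E=1$, then $Z=j$ with probability $\alpha_j$.
- $W=(W_1,W_2)$, with $W_1$ uniform on $\{1,\dots,J\}$. We set $W_2=b(W_1)$, but with probability $\varepsilon$ redraw it uniformly from $\{1,\dots,m\}$.
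- $X=W_2$ if $W_1=Z$, and $X=0$ otherwise. With probability $\varepsilon$ it is redrawn uniformly from $\{0,\dots,m\}$.
- $D=1\{X\ne0\}$ and $Y=1\{X=U\}$, each flipped independently with probability $\varepsilon$.
- $P(S{=}1\mid E,W)=E\varepsilon/(mJ\,P(W))$. This is at most 1.

The model is positive. Given $S=1$, we have $E=1$ and $W$ is uniform, so $p$ does not depend on $b$.

In the population, $P(Z{=}j)=\alpha_j$. Given $Z=j$, the distribution of $(X,U)$ depends on $b$ only through the label $b(j)$. The distribution of $(D,Y)$ is unchanged when labels are permuted. Thus $r$ does not depend on $b$ either, and both tables can be computed in polynomial time without knowing a solution.

*Decoding.* Let $q$ be a valid output. The construction has five exceptional events, each of probability $\varepsilon$. Outside them, $D=1$ exactly when $W_1=Z$, and in that case $Y=1$. Since $q_{\mathbf T}=r$,

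$$q(D{=}1,Y{=}0)\le5\varepsilon,\qquad q(Z{=}j,D{=}1)\ge\alpha_j/J-5\varepsilon.$$

Correctness for the effect on $D$ gives $q(D\ne1\{X\ne0\})=\varepsilon$. Therefore

$$q(X{\ne}0,Y{=}0)\le6\varepsilon,\qquad q(Z{=}j,X{\ne}0)\ge\frac1{LJ}-6\varepsilon\ge\frac1{2LJ}.$$

For each $j$ we can thus find a label $b'(j)\ne0$ with $q(Y{=}1\mid X{=}b'(j),Z{=}j)\ge1-12LJ\varepsilon$.

Correctness of adjustment for $\{Z\}$ gives, for every $x\ne0$,

$$(1-12LJ\varepsilon)\sum_{j:\,b'(j)=x}\alpha_j\le P(Y{=}1\mid do(x))\le\frac1m+\varepsilon.$$

Each of these sums is therefore at most $1/m+13LJ\varepsilon<1/m+1/L$. The sums and $1/m$ are multiples of $1/L$, so each sum is at most $1/m$. They add up to 1, so $b'$ is a solution.

Running the supposed algorithm within its time bound, decoding, and checking $b'$ decides the partition problem. ∎

### Weighted Estimation

Write $\beta=(p,r)$. The *reference value* of a recovery formula is (2) for a pair, and $k_\theta$ for a derivation of $\theta$. There are finitely many reference values, each a smooth function of positive $\beta$.

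Add two groups of equations, not involving $q$, to those of Algorithm 1:

- the matching equations evaluated at $q=p$;
- equality of all reference values that have the same target.

Both groups hold at the true data. Write the whole system as

$$\Psi(\beta,q)=M(\beta)q-b(\beta)=0.$$

The matrix $M$ and the vector $b$ are smooth functions of positive data, whether or not these data come from a model of $G$.

**Lemma 3.** *Let $q^*$ be a positive solution at the true $\beta$, and let $\Phi,\Phi'$ be recovery formulas with the same target. For distributions $(\beta',q')$ near $(\beta,q^*)$,*

$$|\Phi(q',q'_{\mathbf T})-\Phi'(\beta')|=O(\|\Psi(\beta',q')\|).$$

*Proof.* The last parts of the proofs of Propositions 2 and 3 use only the equations and positivity. For a fixed formula they involve finitely many sums, products, and divisions by quantities that stay bounded away from zero near $(\beta,q^*)$. They therefore remain valid up to errors of the order of the residual.

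Applied to $q'$, this shows that $\Phi(q',q'_{\mathbf T})$ is within $O(\|\Psi\|)$ of its reference value at $\beta'$. For a derivation $\Phi'$, the first added group gives the same conclusion for $\Phi'(\beta')$. For a pair, $\Phi'(\beta')$ is its reference value. The second added group compares the two reference values. ∎

**Proof of Theorem 4.** *A smooth choice of solution.* Let $\rho$ be the rank of $M(\beta)$. For $\beta'=(p',r')$ near $\beta$, let $\Pi(\beta')$ project onto the span of the first $\rho$ left singular vectors of $M(\beta')$. This projector is smooth, because the first $\rho$ singular values are separated from the others. Let $q(\beta')$ minimize

$$\sum_{\mathbf v}\Big(q(\mathbf v)\log\frac{q(\mathbf v)}{p'(\mathbf v)}-q(\mathbf v)\Big)\quad\text{subject to}\quad q\ge0,\quad\Pi(\beta')\Psi(\beta',q)=0.$$

At $\beta'=\beta$ these equations are equivalent to the full system, which has the positive solution $P$. The objective is strictly convex and has slope $-\infty$ at the boundary, so the minimizer $q^*$ is unique and positive. The equations have constant rank $\rho$ near $\beta$, and the Hessian is positive definite. The implicit function theorem therefore makes $q(\beta')$ smooth and positive near $\beta$.

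Define $g(\beta')=\Psi(\beta',q(\beta'))$. This function is smooth and $g(\beta)=0$. Let $\Gamma$ be its derivative at $\beta$.

*The procedure.* Let $\hat\beta=(\hat p,\hat r)$. Then $\sqrt N(\hat\beta-\beta)\Rightarrow\mathcal N(0,\Sigma)$, and the plug-in estimate $\hat\Sigma$ has error $O_P(N^{-1/2})$.

Estimate $\rho$ by the number of singular values of $M(\hat\beta)$ above $N^{-1/4}$. This is correct with probability tending to one. Let $\hat\Gamma$ be the derivative of $g$ at $\hat\beta$, and put

$$\tilde\beta=\hat\beta-\hat\Sigma\hat\Gamma^\top\big(\hat\Gamma\hat\Sigma\hat\Gamma^\top\big)^{+}g(\hat\beta),$$

where eigenvalues below $N^{-1/4}$ are set to zero before the pseudoinverse is taken. Let $\tilde q$ be $q(\tilde\beta)$ normalized to sum to one, and give a record with value $\mathbf v$ the weight $\tilde q(\mathbf v)/\hat p(\mathbf v)$. All of this is well defined with probability tending to one. Otherwise use equal weights.

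*The limit.* Put $\Omega=\Gamma\Sigma\Gamma^\top$. The thresholded pseudoinverse converges in probability to $\Omega^+$. Hence

$$\tilde\beta-\beta=(I-\Sigma\Gamma^\top\Omega^+\Gamma)(\hat\beta-\beta)+o_P(N^{-1/2}).$$

So $\sqrt N(\tilde\beta-\beta)$ is asymptotically normal with covariance

$$\tilde\Sigma=\Sigma-\Sigma\Gamma^\top\Omega^+\Gamma\Sigma\preceq\Sigma.$$

Since $\Gamma\tilde\Sigma\Gamma^\top=\Omega-\Omega\Omega^+\Omega=0$, we have $g(\tilde\beta)=o_P(N^{-1/2})$.

The update lies in the range of $\hat\Sigma$, so both components of $\tilde\beta$ still sum to one. The residual includes $q_{\mathbf T}-r$, so normalization changes $q(\tilde\beta)$ by only $o_P(N^{-1/2})$. Lemma 3 now gives

$$\Phi(\tilde q,\tilde q_{\mathbf T})=\Phi'(\tilde\beta)+o_P(N^{-1/2})$$

for any two recovery formulas of $\tau$. The same holds when $\Phi'$ is an affine combination of such formulas.

Let $u$ be the gradient of $\Phi'$ at $\beta$. By the delta method, the limit is normal with variance $u^\top\tilde\Sigma u$, whatever $\Phi$ is. This is at most $u^\top\Sigma u$, the asymptotic variance of $\Phi'(\hat\beta)$. ∎

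**Proof of Theorem 5.** The unknown $q$ is a probability distribution on the $N$ records. For each pair of the stated size, take equations (4) or (5) with coefficients computed from $\hat p$, together with $q(\mathbf z^T)=\hat r(\mathbf z^T)$. Minimize the largest absolute residual, subject to $q(\mathbf x,\mathbf z)\ge\eta/2$ for all these pairs and values. This is a linear program with $N+1$ variables and $O(N+n^h)$ constraints. If it is undefined or infeasible, use equal weights and set undefined estimates to zero. Constants below depend only on $h,d,K,\eta$.

Let $q^\circ$ weight the records in proportion to the true ratio $P/p$. There are at most $(nd+1)^h$ assignments to at most $h$ variables. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the distributions $\hat p,\hat r,q^\circ$ are within

$$\epsilon=O\Big(\sqrt{\log(2n/\alpha)/N}\Big)$$

of $p,r,P$, respectively, on all these assignments.

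If $\epsilon>\eta/2$, the theorem holds trivially after enlarging $C$. Otherwise $q^\circ$ is feasible, and its residual is $O(\epsilon)$ because $P$ satisfies the exact equations. The optimizer therefore also has residual $O(\epsilon)$.

All denominators $q(\mathbf x,\mathbf z)$ and $\hat p(\mathbf x,\mathbf z)$ are at least $\eta/2$. Substituting the first equation of (4) or (5) into the second, and summing over $\mathbf z^T$, gives

$$\sum_{\mathbf z}q(\mathbf y\mid\mathbf x,\mathbf z)q(\mathbf z)=\Phi(\hat p,\hat r)+O(\epsilon)=P(\mathbf y\mid do(\mathbf x))+O(\epsilon).\qquad∎$$
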